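# Viscosity-independent error estimates and the inviscid limit for the stationary viscous Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residual-based approximations, such as physics-informed neural networks, of the stationary viscous Burgers equation in two and three dimensions. For every bounded force and every viscosity $\nu\in(0,1]$, we prove an $L^1$ error estimate whose constant does not depend on $\nu$. It holds after adding to the force any constant outside a set of small measure, and its exponent $2/3$ in the interior residual is optimal. For Lipschitz forces, we give a necessary and sufficient condition for stability at all viscosities simultaneously. We also prove convergence to an explicit inviscid solution at the generic rate $\nu^{1/3}$, which is optimal up to logarithms. For the exceptional forces generated by positive smooth inviscid flows, the limit is selected by a double obstacle problem. Finally, we construct a smooth force for which no inviscid limit exists.

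**MSC Classification (2020).** 65N15 · 68T07 · 35B25 · 35L65 · 35R35.

## 1. Introduction

The Burgers equation is the simplest model in which nonlinear transport competes with viscosity. On a bounded convex domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with boundary $\Gamma$, its stationary form is

$$-\nu\Delta u+\sum_{i=1}^d u\,\frac{\partial u}{\partial x_i}=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma. \tag{1.1}$$

At small viscosity, solutions develop shock and boundary layers whose positions are not known in advance.

### 1.1. Motivation

A physics-informed neural network (PINN) is trained to make the residual of (1.1) small. This is useful only if a small residual forces a small error. Akram, Gautam, Verma and Mohan [1, Theorem 3.4] proved that a loss $\varepsilon^2$ gives an $H^1$ error $C\varepsilon^{2/3}$, provided that $\nu$ is large compared with the force and the network is bounded in $H^2(\Omega)$. These hypotheses exclude the convection-dominated regime.

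There is a real obstruction in that regime. Steady layers can be extremely sensitive to the data [8, 15], and the inviscid problem can have many steady states [18]. We show that the obstruction is exceptional, identify exactly when it occurs, and determine the error exponent when it does not.

### 1.2. Literature survey

Residual estimates for time-dependent flows were developed in [4, 17]. For steady Burgers flow, the estimate of [1] and the one-dimensional certificate of [5, Theorem 12] require viscosity to dominate convection.

The closest work on the inviscid limit of (1.1) is by Gie, Jung and Kim [9, Theorem 2.2]. On a square, they prove $L^2$ convergence with a rate when the limit is $C^2$, strictly negative, and expanding along $(1,1)$. We assume nothing about the limit.

The theory of Kruzhkov [16] and of Bardos, le Roux and Nédélec [3] obtains stability from a time derivative or an absorption term. Equation (1.1) has neither. For periodic Hamilton–Jacobi equations, selection by vanishing viscosity is studied in [2, 14]. There one compares finitely many numbers attached to the wells of a potential, whereas here the selection is a free boundary problem.

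Several tools are borrowed:

- Lemma 2.1 rests on Kato's inequality, and the comparison principle it contains is classical [10, Chapter 10].
- Perturbing the data to avoid ill-conditioning is the idea of smoothed analysis [19]. Our use of a monotone parameter is akin to Struwe's trick [20].
- The two-point maximum arguments follow Ishii and Lions [13]. Half-relaxed limits are due to Barles and Perthame; see [6, Section 6].
- Theorem 5.3 uses the scale-by-scale alternation familiar from zero-temperature limits [7].

### 1.3. Contributions

We consider the forces $f+c$, where $c$ is a constant. Let $\varepsilon_\Omega$ and $\varepsilon_\Gamma$ be the $L^2$ norms of the interior and boundary residuals.

- **Viscosity-independent error estimate.** For each $\nu\in(0,1]$ and all $c\in[-1,1]$ outside a set of measure $\delta$, the $L^1$ error is at most $C\big((\varepsilon_\Omega/\delta)^{2/3}+(\varepsilon_\Gamma/\delta)^{1/2}\big)$ (Theorem 3.3). The force is only bounded, and no derivative of the network is assumed to be bounded.

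- **An exact criterion.** For Lipschitz forces, a small loss gives a small error for all viscosities at once if and only if, on almost every chord parallel to $(1,\dots,1)$, the minimizers of a primitive of the force form an interval (Theorem 4.4).

- **The inviscid limit.** The criterion holds for all but countably many $c$. The solutions then converge to an explicit limit, at rate $\nu^{1/3}$ up to logarithms for almost every $c$ (Theorem 4.3).

- **Exceptional forces.** For forces generated by positive smooth inviscid flows, a double obstacle problem determines the limiting shock surface (Theorem 5.2). For some smooth force, there is no limit (Theorem 5.3).

- **Optimality.** The exponents $2/3$ and $1/3$ cannot be improved, even for an affine force (Theorem 6.1).

We work with the continuous loss and do not study quadrature or training. The boundary exponent $1/2$ above, and the exponent $1/4$ in Theorem 4.4, are not claimed to be optimal.

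## 2. Functional setting and mathematical framework

### 2.1. Functional setting

Rotate the coordinates so that $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, with the $s$-axis along $(1,\dots,1)$. After multiplying $u$ and $f$ by $\sqrt d$, the operator in (1.1) becomes

$$N_\nu(v)=-\nu\Delta v+\partial_s(v^2/2).$$

Let $D$ be the diameter of $\Omega$ and $\omega$ its projection onto the $y$-variables. The chord above $y\in\omega$ is $I_y=(a(y),b(y))$, where $a$ is convex and $b$ is concave. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

Throughout, $f\in L^\infty(\Omega)$, and we fix any

$$B\ge 3+(1+D)(\|f\|_\infty+2)^{1/2}.$$

Constants $C$ depend only on $\Omega$ and $B$ and, from Section 4 on, on the Lipschitz constant of $f$. They never depend on $\nu$.

### 2.2. Some useful inequalities

**Lemma 2.1.** *Let $O\subset\Omega$ be open and convex, and let $\nu>0$. Let $v_1,v_2\in H^1(O)\cap C(\overline O)$ satisfy $h:=N_\nu(v_1)-N_\nu(v_2)\in L^2(O)$, and put $z=(v_1-v_2)_+$.*

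*(a) If $h\le0$ in $O$ and $z=0$ on $\partial O$, then $z=0$.*

*Suppose further that $O=\Omega$, $|v_i|\le B$ and $\nu\le1$.*

*(b) For every $t\in(0,1]$,*
$$\|z\|_1\le \frac{2B}{t^2}\|(h+t)_+\|_2^2+\frac{8B^2}{t}\|z\|_{L^1(\Gamma)}.$$

*(c) $\|z\|_1\le C\nu^{-1}\big(\|h_+\|_1+\|z\|_{L^1(\Gamma)}\big)$.*

*Proof.* In (a) we may enlarge $B$, so assume $|v_i|\le B$ throughout. Put $\zeta=v_1-v_2$, $\bar v=(v_1+v_2)/2$, $A=\{\zeta>0\}$ and $\rho=\operatorname{dist}(\cdot,\partial O)$. Then
$$-\nu\Delta\zeta+\partial_s(\bar v\zeta)=h.$$

Let $\phi\ge0$ be concave, Lipschitz and zero on $\partial O$. Test the equation with $\min(n\zeta_+,1)\phi$. When the derivative falls on the first factor, the diffusion term is nonnegative and the transport term is bounded by $B\int_{\{0<\zeta<1/n\}}|\nabla\zeta|\phi\to0$. Hence
$$\nu\int_O\nabla z\cdot\nabla\phi-\int_O\bar vz\,\partial_s\phi\le\int_Ah\phi.$$

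The distribution $-\Delta\phi$ is a nonnegative measure. Insert the cutoff $\min(1,(n\rho-1)_+)$ in the first integral, integrate by parts and discard the singular part of this measure. Since $n\int_{\{1/n<\rho<2/n\}}z\to\int_{\partial O}z$, we obtain
$$\int_Oz\,\big(-\nu(\Delta\phi)_{\rm ac}-\bar v\,\partial_s\phi\big)\le\int_Ah\phi+\nu\operatorname{Lip}(\phi)\int_{\partial O}z. \tag{2.1}$$

Take $\phi=\varphi:=1-e^{-2B\rho/\nu}$. As $\rho$ is concave and $|\nabla\rho|=1$ almost everywhere, the bracket in (2.1) is at least $2B^2\nu^{-1}(1-\varphi)$. Thus
$$\frac{2B^2}{\nu}\int_Oz(1-\varphi)\le\int_Ah\varphi+2B\int_{\partial O}z, \tag{2.2}$$
which proves (a).

For (b), insert $h\le (h+t)_+^2/(2t)-t/2$ into (2.2):
$$\frac{2B^2}{\nu}\int_\Omega z(1-\varphi)+\frac t2\int_A\varphi\le\frac{\|(h+t)_+\|_2^2}{2t}+2B\int_\Gamma z.$$
Since $z\le2B$, the left side is at least $t\|z\|_1/(4B)$.

For (c), fix $y^0\in\omega$ and take $\phi=\min\{D^2-(y_1-y_1^0)^2,\,2D^2\varphi\}$. Almost everywhere on the set where the first function gives the minimum, the bracket in (2.1) equals $2\nu$. Elsewhere $\varphi<1/2$, and the bracket is at least $2D^2B^2/\nu$. Also $\phi\le D^2$ and $\nu\operatorname{Lip}(\phi)\le C$. So (2.1) gives (c). ∎

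Part (b) is the key estimate. A gap $t$ between two forces replaces the missing absorption term, and the residual enters quadratically.

## 3. Error estimates for the stationary viscous Burgers equation

We first record solvability at every viscosity.

**Proposition 3.1.** *For $\nu>0$ and constants $|c|,|\tau|\le2$, the problem*
$$N_\nu(u)=f+c\ \text{ in }\Omega,\qquad u=\tau\ \text{ on }\Gamma$$
*has a unique solution $u^\tau_{\nu,c}\in H^1(\Omega)\cap C(\overline\Omega)$. It belongs to $H^2(\Omega)$, satisfies $|u^\tau_{\nu,c}|\le B-1$, and is nondecreasing in $c$ and $\tau$. If $f$ is Lipschitz, it also belongs to $C^2(\Omega)$.*

*Proof.* Uniqueness and monotonicity follow from Lemma 2.1(a). Put $\alpha=(\|f\|_\infty+2)^{1/2}$. At every viscosity, the affine functions
$$2+\alpha\big(1+s-\inf\nolimits_\Omega s\big),\qquad -2-\alpha\big(1+\sup\nolimits_\Omega s-s\big)$$
are a supersolution and a subsolution. This gives the bound.

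Map $v\in C(\overline\Omega)$ to the solution of $-\nu\Delta u=f+c-\partial_s(v^2/2)$ with boundary value $\tau$. This map is continuous and compact by the global Hölder estimate [10, Theorem 8.29]. A fixed point of $\sigma$ times the map, $0<\sigma\le1$, solves the problem with viscosity $\nu/\sigma$ and boundary value $\sigma\tau$, so it obeys the same bound. The Leray–Schauder theorem gives a solution.

Finally, $\Delta u\in L^2(\Omega)$ implies $u\in H^2(\Omega)$ on a convex domain [11, Theorem 3.2.1.2]. Interior regularity gives the last assertion. ∎

We write $u_{\nu,c}=u^0_{\nu,c}$ and assume from now on that $0<\nu\le1$.

### 3.1. Minimization problem

Call $v$ *admissible* if $v\in H^2(\Omega)$ and $\|v\|_\infty\le B$. The PINN loss for the force $f+c$ is
$$\varepsilon^2=\varepsilon_\Omega^2+\varepsilon_\Gamma^2,\qquad \varepsilon_\Omega=\|N_\nu(v)-f-c\|_2,\qquad\varepsilon_\Gamma=\|v\|_{L^2(\Gamma)}.$$

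Networks with $\tanh$ activation are dense in $H^2(\Omega)$ [12], and $H^2(\Omega)\hookrightarrow C(\overline\Omega)$. Hence the infimum of the loss over admissible networks is zero. The estimates below apply to every admissible function, whatever its architecture.

### 3.2. Error estimates

**Lemma 3.2.** *Let $|c|\le1$, $t\in(0,1]$, and let $v$ be admissible. Then*
$$\|v-u_{\nu,c}\|_1\le\|u_{\nu,c+t}-u_{\nu,c-t}\|_1+C\Big(\frac{\varepsilon_\Omega^2}{t^2}+\frac{\varepsilon_\Gamma}{t}\Big), \tag{3.1}$$
$$\|v-u_{\nu,c}\|_1\le\|u^{t}_{\nu,c+t}-u^{-t}_{\nu,c-t}\|_1+C\frac{\varepsilon^2}{t^2}, \tag{3.2}$$
$$\|v-u_{\nu,c}\|_1\le C\varepsilon/\nu. \tag{3.3}$$

*Proof.* Let $\tau\in\{0,t\}$ and $u^\pm=u^{\pm\tau}_{\nu,c\pm t}$. Since $u^-\le u_{\nu,c}\le u^+$,
$$|v-u_{\nu,c}|\le(u^+-u^-)+(v-u^+)_++(u^--v)_+.$$
Apply Lemma 2.1(b) to the pairs $(v,u^+)$ and $(u^-,v)$. In both cases, $h+t$ is the residual of $v$ up to sign. For $\tau=0$ this gives (3.1). For $\tau=t$, the inequality $(|v|-t)_+\le v^2/(4t)$ on $\Gamma$ gives (3.2). Estimate (3.3) follows from Lemma 2.1(c). ∎

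**Theorem 3.3 (Viscosity-independent error estimate).** *Let $f\in L^\infty(\Omega)$. For every $\nu\in(0,1]$ and $\delta\in(0,1)$, there is a set $S\subset[-1,1]$ with $|S|\le\delta$ such that, for all $c\in[-1,1]\setminus S$ and all admissible $v$,*
$$\|v-u_{\nu,c}\|_1\le C\Big[\Big(\frac{\varepsilon_\Omega}{\delta}\Big)^{2/3}+\Big(\frac{\varepsilon_\Gamma}{\delta}\Big)^{1/2}\Big].$$
*The constant $C$ depends only on $\Omega$ and $B$.*

*Proof.* The function $H(c)=\int_\Omega u_{\nu,c}$ is nondecreasing on $[-2,2]$, with total increase at most $2B|\Omega|$. Apply the weak $(1,1)$ inequality for the Hardy–Littlewood maximal function to the measure $dH$. It gives a set $S$ with $|S|\le\delta$ outside which
$$\|u_{\nu,c+t}-u_{\nu,c-t}\|_1=H(c+t)-H(c-t)\le Ct/\delta\qquad\text{for all }t\in(0,1].$$
By (3.1), the error is at most $C(t/\delta+\varepsilon_\Omega^2/t^2+\varepsilon_\Gamma/t)$.

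Choose $t=\max\{(\delta\varepsilon_\Omega^2)^{1/3},(\delta\varepsilon_\Gamma)^{1/2}\}$. If $t>1$, the claim follows from $|v-u_{\nu,c}|\le2B$. If $t=0$, it follows from uniqueness. ∎

**Remark 3.4.** The set $S$ may depend on $\nu$, but not on $v$. If the boundary value is shifted together with the force, the same proof with $H(c)=\int_\Omega u^c_{\nu,c}$ gives $\|v-u^c_{\nu,c}\|_1\le C(\varepsilon/\delta)^{2/3}$ for the full loss of that problem.

**Remark 3.5 (A certificate for every force).** Suppose that admissible $v_\pm$ are trained with forces $f+c\pm t$ and boundary values $\pm t$, and reach losses $\varepsilon_\pm^2$. Lemma 2.1(b), applied to $(u_{\nu,c},v_+)$ and $(v_-,u_{\nu,c})$, gives
$$\|v_+-u_{\nu,c}\|_1\le\|v_+-v_-\|_1+2B^2t^{-2}(\varepsilon_+^2+\varepsilon_-^2).$$
The right side is computable, and no value of $c$ or $\nu$ is excluded.

## 4. The inviscid limit and estimates for all viscosities

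From now on $f$ is Lipschitz, and we extend it to a bounded Lipschitz function on $\mathbb R^d$. Define
$$F_c(s,y)=\int_0^s(f(\sigma,y)+c)\,d\sigma,\qquad G_c(s,y)=F_c(s,y)-\min_{\overline{I_y}}F_c(\cdot,y).$$
Let $s_c(y)$ be the smallest minimizer of $F_c(\cdot,y)$ on $\overline{I_y}$. The function
$$u_{0,c}(s,y)=\operatorname{sign}(s-s_c(y))\sqrt{2G_c(s,y)}$$
solves $\partial_s(u^2/2)=f+c$.

Call $c$ **regular** if, for almost every $y\in\omega$, the minimizers of $F_c(\cdot,y)$ on $\overline{I_y}$ form an interval, possibly a single point.

### 4.1. An estimate on each chord

Let $J_c(\lambda,y)$ be the convex hull of $\{s\in\overline{I_y}:G_c(s,y)\le\lambda\}$. Put
$$e_c(\lambda,y)=\lambda+\int_{I_y}\frac{\lambda\,ds}{\sqrt{G_c+\lambda}}+\int_{J_c(\lambda,y)}\sqrt{G_c+\lambda}\,ds,\qquad\varrho(y)=\operatorname{dist}(y,\partial\omega).$$

**Lemma 4.1.** *There is a constant $K$, depending only on $\Omega$, $B$ and $\operatorname{Lip}(f)$, with the following property. Let $|c|\le2$, $r\in(0,1]$ and $0<\nu\le r^3$. Suppose that $u\in C^2(\Omega)\cap C(\overline\Omega)\cap H^1(\Omega)$ satisfies*
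$$|u|\le B\ \text{ and }\ |N_\nu(u)-f-c|\le r\ \text{ in }\Omega,\qquad|u|\le r\ \text{ on }\Gamma.$$
*Then, for every $y_0\in\omega$ and $\lambda=Kr\varrho(y_0)^{-2/3}$,*
$$u^2\le2(G_c+\lambda)\ \text{ on }I_{y_0},\qquad\int_{I_{y_0}}|u-u_{0,c}|\,ds\le Ke_c(\lambda,y_0). \tag{4.1}$$

*Proof.* Constants $C$ in this proof do not depend on $K$. Put $\eta=r\varrho(y_0)^{-2/3}$ and $\delta=\eta\varrho(y_0)$. Then
$$\lambda=K\eta,\qquad\nu/\delta^2\le\eta,\qquad r+\delta\le C\eta,\qquad\nu\le C\eta^3.$$
If $\eta$ exceeds a fixed small constant, (4.1) is trivial for large $K$. We may therefore assume $\eta\le1/4$ and $r\le\sqrt\eta$.

Write $I_{y_0}=(a_0,b_0)$, $G(s)=G_c(s,y_0)$ and $s_*=s_c(y_0)$. By convexity,
$$|a(y)-a_0|,\ |b(y)-b_0|\le D|y-y_0|/\varrho(y_0)\qquad\text{for }|y-y_0|<\varrho(y_0).$$
On the convex set $O=\Omega\cap\{|y-y_0|<2\delta\}$, we thus have
$$G(s)\ge-C\eta,\qquad|N_\nu(u)-G'(s)|\le C\eta. \tag{4.2}$$

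*Step 1: the modulus of $u$.* Let $s_0$ be the midpoint of $I_{y_0}$, and define positive functions $V_\pm$ by
$$V_\pm^2=2G(s)+2K_1\eta\big(1+D\pm(s-s_0)\big)+B^2\delta^{-4}(|y-y_0|-\delta)_+^4.$$
For large $K_1$, the first two terms sum to at least $\eta$ on $O$. Hence
$$\nu\Delta V_\pm\le\nu\frac{\Delta(V_\pm^2)}{2V_\pm}\le C\nu(\eta^{-1/2}+\delta^{-2})\le C\eta,$$
with $C$ independent of $K_1$. Consequently,
$$N_\nu(V_+)\ge G'+(K_1-C)\eta,\qquad N_\nu(-V_-)\le G'-(K_1-C)\eta.$$
Also $V_\pm\ge|u|$ on $\partial O$. For a fixed large $K_1$, Lemma 2.1(a) gives $-V_-\le u\le V_+$. In particular,
$$u(s,y)^2\le2G(s)+C\eta\qquad\text{for }|y-y_0|\le\delta. \tag{4.3}$$
This proves the first inequality in (4.1).

*Step 2: a two-point function.* If $b_0-a_0\le2(D+1)\eta$, the second inequality is trivial. Otherwise, let
$$I'=[a_0+(D+1)\eta,\ b_0-(D+1)\eta],$$
and let $p$ be the point of $I'$ nearest to $s_*$. Define
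$$T(s)=\begin{cases}2r&\text{to the left of }I',\\ \operatorname{sign}(s-s_*)\sqrt{2(G(s)-\lambda)_+}&\text{on }I',\\-2r&\text{to the right of }I'.\end{cases}$$
Let $Q'$ be the convolution of $T$ with a standard mollifier supported in $[-\eta,\eta]$, and let $Q(p)=0$. Then
$$|Q''|\le\frac C\eta,\qquad\Big|Q(s)-\int_p^sT\Big|\le C\eta,\qquad\frac{Q'(s)^2}2\le\max\{2r^2,\,G(s)-\lambda+C\eta\}. \tag{4.4}$$
Moreover, $Q'(a(y))=2r$ and $Q'(b(y))=-2r$ for $|y-y_0|\le\delta$.

On the compact set $\{|y-y_0|\le\delta,\ s,s'\in\overline{I_y}\}$, consider
$$\Xi(s,s',y)=\int_{s'}^su(\sigma,y)\,d\sigma-\frac B\eta(s-p)^2+Q(s')-K_2\frac{|y-y_0|^2}{\delta^2}.$$
Fix $K_2\le C$ so that $\Xi<0$ when $|y-y_0|=\delta$. Since $\Xi(p,p,y_0)=0$, a maximum point $(\bar s,\bar s',\bar y)$ has $|\bar y-y_0|<\delta$.

At either end of a chord, $|s-p|\ge\eta$ and $|u|\le r$. The derivatives of $\Xi$ in $s$ and in $s'$ therefore point strictly inward there. So the maximum is interior, and
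$$|\bar s-p|\le\eta/2,\qquad u(\bar s',\bar y)=Q'(\bar s').$$

Apply $(\partial_s+\partial_{s'})^2+\Delta_y$ to $\Xi$ at the maximum. This gives
$$\nu\int_{\bar s'}^{\bar s}\Delta u(\sigma,\bar y)\,d\sigma\le C\nu(\eta^{-1}+\delta^{-2})\le C\eta.$$
By (4.2), the left side equals $\big[u^2/2-G\big]_{\bar s'}^{\bar s}+O(\eta)$. Since $|\bar s-s_*|\le C\eta$, we have $G(\bar s)\le C\eta$. It follows that
$$G(\bar s')\le Q'(\bar s')^2/2+C\eta.$$

For large $K$, this excludes the second alternative in the maximum in (4.4), so $G(\bar s')\le C\eta$. Thus $\bar s$, $\bar s'$ and $p$ lie within $C\eta$ of $J_c(\lambda,y_0)$. By (4.3) and (4.4),
$$\max\Xi\le\int_{\bar s'}^{\bar s}u(\sigma,\bar y)\,d\sigma+Q(\bar s')\le Ce_c(\lambda,y_0). \tag{4.5}$$

*Step 3: the sign of $u$.* Put $\chi(s)=\operatorname{sign}(s-s_*)$ and $W^\pm=\sqrt{2(G\pm\lambda)_+}$. Evaluate $\Xi$ at $(p,a_0,y_0)$ and at $(p,b_0,y_0)$, and add. Using (4.4) and (4.5), we find
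$$\int_{I_{y_0}}\chi u\,ds\ge\int_{I_{y_0}}W^-\,ds-Ce_c(\lambda,y_0).$$
We also know that $\chi u\le W^+$ and $W^-\le\chi u_{0,c}\le W^+$. Therefore
$$\int_{I_{y_0}}|u-u_{0,c}|\le\int_{I_{y_0}}(W^+-\chi u)+\int_{I_{y_0}}(W^+-\chi u_{0,c})\le2\int_{I_{y_0}}(W^+-W^-)+Ce_c(\lambda,y_0).$$
Since $W^+-W^-\le4\lambda/W^+$, the proof is complete. ∎

Define the nondecreasing function
$$E_c(r)=\int_\omega e_c\big(Kr\varrho(y)^{-2/3},y\big)\,dy.$$

**Lemma 4.2.**

*(a) All but countably many $c$ are regular, and $E_c(0+)=0$ for regular $c$.*

*(b) $\int_{-1}^1E_c(r)\,dc\le Cr\log(2/r)$ for $r\in(0,1]$.*

*(c) For almost every $c\in[-1,1]$, there is $C_c$ such that $E_c(r)\le C_c\,r\log^3(2/r)$ for all $r\in(0,1]$.*

*Proof.* If $s\in\overline{I_y}$, $G_c(s,y)\le\lambda$ and $t>0$, the minimality of $s_{c\pm t}(y)$ gives
$$s_{c+t}(y)-\lambda/t\le s\le s_{c-t}(y)+\lambda/t. \tag{4.6}$$

(a) Taking $\lambda=0$ shows that $c\mapsto\int_\omega s_c(y)\,dy$ is nonincreasing and jumps at every non-regular $c$. Hence there are at most countably many such $c$.

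If the minimizers above $y$ form an interval, then $e_c(\lambda,y)\to0$ as $\lambda\to0$. Moreover $e_c\le C(1+\lambda)$, and $\varrho^{-2/3}$ is integrable on the convex set $\omega$. Dominated convergence gives $E_c(0+)=0$.

(b) Fix $y$ and put $\ell_c(\lambda)=|J_c(\lambda,y)|$. By (4.6),
$$\ell_c(\lambda)\le s_{c-t}-s_{c+t}+2\lambda/t,\qquad\text{while}\qquad\int_{\mathbb R}(s_{c-t}-s_{c+t})\,dc\le2tD.$$
For $h>0$, the choice $t=4\lambda/h$ and Markov's inequality give
$$|\{c:\ell_c(\lambda)>h\}|\le16D\lambda/h^2.$$
Integrating in $h\in(0,D)$, we obtain
$$\int_{-1}^1\ell_c(\lambda)\,dc\le C\min(\sqrt\lambda,1),\qquad\int_{-1}^1\ell_c(\lambda)^2\,dc\le C\lambda\log(2+1/\lambda).$$

We have $G_c\le\lambda$ at the ends of $J_c$, and $|\partial_s^2G_c|\le C$. Hence $G_c\le\lambda+C\ell_c^2$ on $J_c$, and the last term of $e_c$ is at most $C(\lambda+\ell_c^2)$. The middle term is at most
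$$\frac\lambda2\int_0^\infty\ell_c(\xi)(\xi+\lambda)^{-3/2}\,d\xi.$$
Together these bounds give $\int_{-1}^1e_c(\lambda,y)\,dc\le C\lambda\log(2+1/\lambda)$. Substitute $\lambda=Kr\varrho^{-2/3}\ge r/C$ and integrate over $\omega$.

(c) By (b), the sum $\sum_{j\ge1}2^jj^{-3}E_c(2^{1-j})$ is integrable in $c$, and so is finite almost everywhere. The monotonicity of $E_c$ finishes the proof. ∎

### 4.2. Convergence and stability

**Theorem 4.3 (Inviscid limit).** *Let $f$ be Lipschitz. For every regular $c\in[-2,2]$, we have $u_{\nu,c}\to u_{0,c}$ in $L^1(\Omega)$ as $\nu\to0$. Moreover,*
$$\int_{-1}^1\|u_{\nu,c}-u_{0,c}\|_1\,dc\le C\nu^{1/3}\log(2/\nu).$$
*For almost every $c\in[-1,1]$, $\|u_{\nu,c}-u_{0,c}\|_1\le C_c\,\nu^{1/3}\log^3(2/\nu)$ for all $\nu\in(0,1]$.*

*Proof.* Lemma 4.1 with $r=\nu^{1/3}$ gives $\|u_{\nu,c}-u_{0,c}\|_1\le KE_c(\nu^{1/3})$. Apply Lemma 4.2. ∎

**Theorem 4.4 (All viscosities at once).** *Let $f$ be Lipschitz and $|c|\le1$.*

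*(a) The supremum of $\|v-u_{\nu,c}\|_1$, over all $\nu\in(0,1]$ and all admissible $v$ with loss at most $\varepsilon^2$, tends to zero as $\varepsilon\to0$ if and only if $c$ is regular.*

*(b) For almost every $c$, there is $C_c$ such that, for all $\nu\in(0,1]$ and all admissible $v$ with $0<\varepsilon\le1$,*
$$\|v-u_{\nu,c}\|_1+\|v-u_{0,c}\|_1\le C_c\,r\log^3(2/r),\qquad r=\max\{\varepsilon^{2/3},\nu^{1/3}\},$$
$$\|v-u_{\nu,c}\|_1\le C_c\,\varepsilon^{1/4}\log^3(2/\varepsilon).$$

*Proof.* Let $\max\{\varepsilon^{2/3},\nu^{1/3}\}\le r\le1$. Lemma 4.1 applies to $u_{\nu,c}$ and to $u^{\pm r}_{\nu,c\pm r}$. Estimate (3.2) with $t=r$ then gives
$$\|v-u_{\nu,c}\|_1+\|v-u_{0,c}\|_1\le C(E_c(r)+r).$$
If $\nu\le\varepsilon^{3/4}$, we may take $r=\varepsilon^{1/4}$. Otherwise we use (3.3). In either case,
$$\|v-u_{\nu,c}\|_1\le C\big(E_c(\varepsilon^{1/4})+\varepsilon^{1/4}\big).$$
Lemma 4.2 now gives (b) and the sufficiency in (a).

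Suppose that $c$ is not regular, and choose $t\downarrow0$ with $c\pm t$ regular. The admissible functions $u_{\nu,c\pm t}$ have loss $t^2|\Omega|$ for the force $f+c$. They converge to $u_{0,c\pm t}$ as $\nu\to0$. By (4.6), the difference of these limits equals $\sqrt{2G_{c+t}}+\sqrt{2G_{c-t}}$ on $J_c(0,y)$. Hence
$$\liminf_{t\to0}\lim_{\nu\to0}\|u_{\nu,c+t}-u_{\nu,c-t}\|_1\ge2\int_\omega\int_{J_c(0,y)}\sqrt{2G_c}\,ds\,dy>0.$$
So at least one of the two functions stays a fixed distance from $u_{\nu,c}$. ∎

## 5. The inviscid limit for exceptional forces

In this section $\Gamma$ is of class $C^2$, so that $a,b\in C^2(\omega)$. Let $w\in C^2(\overline\Omega)$ be positive in $\Omega$ and zero on $\Gamma$, and let $g$ be Lipschitz. We study the forces $w\,\partial_sw+\nu g$. For smooth $w$, the choice $g=-\Delta w$ is the manufactured problem with exact solution $w$.

For $f=w\,\partial_sw$ we have $G_0=w^2/2$. Both ends of each chord are minimizers, so $c=0$ is not regular. The inviscid equation allows a jump from $w$ to $-w$ anywhere on each chord.

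Define
$$m(y)=\int_{I_y}w\,ds,\qquad k(y)=\int_{I_y}g\,ds+\Lambda_b(y)-\Lambda_a(y),$$
$$\Lambda_a=(1+|\nabla a|^2)\,|\partial_sw(a(y),y)|,\qquad\Lambda_b=(1+|\nabla b|^2)\,|\partial_sw(b(y),y)|.$$
The function $k$ is continuous in $\omega$, and $m$ extends continuously by zero to $\partial\omega$. The relevant double obstacle problem, understood in the viscosity sense [6], is
$$|\mu|\le m,\qquad-\Delta\mu\le k\ \text{ where }\mu>-m,\qquad-\Delta\mu\ge k\ \text{ where }\mu<m. \tag{5.1}$$

### 5.1. Selection of the shock surface

**Lemma 5.1.** *Let $\omega'\subset\omega$ be open, and let $f$ be Lipschitz with $f=w\,\partial_sw$ above $\omega'$. Let $u_\nu$ solve $N_\nu(u_\nu)=f+\nu g$ with zero boundary values. Put $M_\nu(y)=\int_{I_y}u_\nu\,ds$ and*
$$\mu^*(y)=\limsup_{\nu\to0,\ y'\to y}M_\nu(y'),\qquad\mu_*(y)=\liminf_{\nu\to0,\ y'\to y}M_\nu(y').$$
*Then $-m\le\mu_*\le\mu^*\le m$ in $\omega'$. There $\mu^*$ satisfies the first differential inequality in (5.1), and $\mu_*$ satisfies the second.*

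*Proof.* Lemma 4.1 with $r=\nu^{1/3}$ gives, locally uniformly in $y\in\omega'$,
$$|u_\nu|\le w+o(1). \tag{5.2}$$
This proves the bounds on $\mu_*$ and $\mu^*$.

*Step 1: a two-point function.* Take a closed ball $\mathcal B\subset\omega'$ centered at $y_0$, so small that one number $p$ lies in $I_y$ for all $y\in\mathcal B$. Fix $\theta\in(0,1)$, a smooth function $\beta(s)$ with $|\beta|\le1-\theta$, and $\psi\in C^2(\mathcal B)$. Set
$$P(s,y)=\int_s^{b(y)}w\,d\sigma,\qquad Q(s,y)=\int_{a(y)}^s\beta w\,d\sigma,$$
$$\Xi_\nu(s,s',y)=\int_{s'}^su_\nu\,d\sigma-(1+\theta)P(s,y)+Q(s',y)-\psi(y)-\nu(s-p)^2-\nu(s'-p)^2.$$
Let $(s_\nu,s'_\nu,y_\nu)$ maximize $\Xi_\nu$ over $y\in\mathcal B$ and $s,s'\in\overline{I_y}$. Assume that $\psi-\psi(y_0)$ is so large on $\partial\mathcal B$ that $y_\nu$ is interior.

Since $u_\nu=w=0$ on $\Gamma$, the last two terms of $\Xi_\nu$ keep $s_\nu$ and $s'_\nu$ off the ends of the chord. Suppressing $y_\nu$, we obtain
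$$u_\nu(s_\nu)=-(1+\theta)w(s_\nu)+O(\nu),\qquad u_\nu(s'_\nu)=\beta(s'_\nu)w(s'_\nu)+O(\nu).$$
Integrating the equation along the chord therefore gives
$$\int_{s'_\nu}^{s_\nu}(\Delta u_\nu+g)\,d\sigma=\frac{\big[u_\nu^2-w^2\big]_{s'_\nu}^{s_\nu}}{2\nu}\ge\frac{\theta}{4\nu}\big(w(s_\nu)^2+w(s'_\nu)^2\big)-O(\nu).$$
Combine this with $\big((\partial_s+\partial_{s'})^2+\Delta_y\big)\Xi_\nu\le0$ at the maximum:
$$\frac{\theta}{4\nu}\big(w(s_\nu)^2+w(s'_\nu)^2\big)\le\int_{s'_\nu}^{s_\nu}g\,d\sigma+(1+\theta)\Delta P(s_\nu)-\Delta Q(s'_\nu)+\Delta\psi+O(\nu). \tag{5.3}$$

The right side is bounded, so both points approach ends of the chord. By (5.2), $\partial_s\Xi_\nu\ge\theta w-o(1)$, which forces $s_\nu-b(y_\nu)\to0$. Along a subsequence, $y_\nu\to\bar y$, and $s'_\nu$ tends to $a(\bar y)$ or to $b(\bar y)$. In these two cases, respectively,
$$\limsup\max\Xi_\nu\le\mu^*(\bar y)-\psi(\bar y)\qquad\text{or}\qquad\limsup\max\Xi_\nu\le Q(b(\bar y),\bar y)-\psi(\bar y). \tag{5.4}$$

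*Step 2: the differential inequalities.* Suppose that $\mu^*-\psi$ has a local maximum at $y_0$ and that $\mu^*(y_0)>-m(y_0)$. For small $\theta$, choose $\beta=1-\theta$ near $a(y_0)$ and $\beta=-(1-\theta)$ on most of the chord, so that $Q(b(y_0),y_0)<\mu^*(y_0)$.

Shrink $\mathcal B$ so that the maximum is global on $\mathcal B$ and
$$Q(b(y),y)-\psi(y)<\mu^*(y_0)-\psi(y_0)\qquad\text{on }\mathcal B.$$
Add a large multiple of $|y-y_0|^4$ to $\psi$. The maximum is then strict, Step 1 applies, and $\Delta\psi(y_0)$ is unchanged.

Along a sequence realizing $\mu^*(y_0)$, evaluation at $s=b(y)$, $s'=a(y)$ gives $\liminf\max\Xi_\nu\ge\mu^*(y_0)-\psi(y_0)$. By (5.4), $\bar y=y_0$ and $s'_\nu\to a(y_0)$.

Differentiating $w(a(y),y)=w(b(y),y)=0$ shows that
$$\Delta P(b(y_0),y_0)=\Lambda_b(y_0),\qquad\Delta Q(a(y_0),y_0)=(1-\theta)\Lambda_a(y_0).$$
Thus (5.3) yields, at $y_0$,
$$-\Delta\psi\le\int_{I_{y_0}}g\,ds+(1+\theta)\Lambda_b-(1-\theta)\Lambda_a.$$
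Letting $\theta\to0$ proves the inequality for $\mu^*$.

The reflection $u(s,y)\mapsto-u(-s,y)$ replaces $(w,g)$ by $(w(-s,y),-g(-s,y))$ and $(M_\nu,k)$ by $(-M_\nu,-k)$. This gives the inequality for $\mu_*$. ∎

**Theorem 5.2 (Selection).** *Problem (5.1) has a unique continuous solution $\mu$. Define $\gamma(y)\in\overline{I_y}$ by*
$$\int_{a(y)}^{\gamma(y)}w\,ds-\int_{\gamma(y)}^{b(y)}w\,ds=\mu(y).$$
*Then the solutions of $N_\nu(u_\nu)=w\,\partial_sw+\nu g$ with zero boundary values satisfy*
$$u_\nu\to\operatorname{sign}(\gamma(y)-s)\,w\qquad\text{in }L^1(\Omega).$$

*Proof.* We first prove comparison for (5.1). Let $\mu_1$ be an upper semicontinuous subsolution and $\mu_2$ a lower semicontinuous supersolution. Assume $|\mu_i|\le m$, and extend both by zero to $\partial\omega$.

Suppose that $\mu_1>\mu_2$ somewhere. For small fixed $\kappa>0$, maximize
$$\mu_1(y)-\mu_2(y')+\kappa|y|^2-|y-y'|^2/\alpha.$$
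As $\alpha\to0$, the maximum points converge along a subsequence to a common point, and $\mu_1(y)-\mu_2(y')$ stays above a positive constant. The limit point therefore lies in $\omega$. For small $\alpha$, we also have $\mu_1(y)>-m(y)$ and $\mu_2(y')<m(y')$.

The theorem on sums [6, Theorem 3.2] supplies second-order jets of $\mu_1+\kappa|y|^2$ and $\mu_2$ with matrices $X\le Y$. The two differential inequalities give
$$2(d-1)\kappa\le k(y)-k(y')\to0,$$
a contradiction.

Comparison and Lemma 5.1 show that $\mu^*=\mu_*=:\mu$ is the unique continuous solution, and that $M_\nu\to\mu$ locally uniformly.

To identify the profile, fix $y_0$ and use Step 1 above with $\psi=L|y-y_0|^2$ for large $L$. Evaluate $\Xi_\nu$ at $(b(y_0),\gamma(y_0),y_0)$, apply (5.4), and let $L\to\infty$. On the chord above $y_0$, this gives
$$\limsup_{\nu\to0}\int_\gamma^bu_\nu\,ds+Q(\gamma,y_0)\le\max\{\mu(y_0),\,Q(b,y_0)\}.$$
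Now let $\theta\to0$ and $\beta\to\operatorname{sign}(\gamma-s)$. The right side tends to $\mu(y_0)$, so
$$\limsup_{\nu\to0}\int_\gamma^bu_\nu\,ds\le-\int_\gamma^bw\,ds.$$

With (5.2), this implies $u_\nu\to-w$ in $L^1(\gamma,b)$. Since $M_\nu\to\mu$, it follows that $\int_a^\gamma u_\nu\to\int_a^\gamma w$. Using (5.2) again, $u_\nu\to w$ in $L^1(a,\gamma)$. Dominated convergence in $y$ completes the proof. ∎

For example, take the unit ball with $w=1-|x|^2$ and $g=0$. Then $k=0$ and $\mu=0$, so the limit is $-\operatorname{sign}(s)w$. The smooth function $w$ satisfies the boundary condition and has residual $O(\nu)$, but it has the wrong sign on half of the domain.

### 5.2. Failure of convergence

**Theorem 5.3.** *On the unit ball, there is $f\in C^\infty(\overline\Omega)$, independent of $\nu$, for which $u_{\nu,0}$ has no limit as $\nu\to0$, even in the sense of distributions.*

*Proof.* Let $w=1-|x|^2$, so that $\Lambda_a=\Lambda_b$. Put $f_0=w\,\partial_sw$, $\nu_0=1$ and $R_n=\frac12+2^{-n-1}$ for $n\ge1$. Let $\chi_n(y)\ge0$ be smooth and positive exactly on $\{R_{n+1}<|y|<R_n\}$. Let $m_0>0$ be the minimum of $m$ on $\{|y|\le3/4\}$.

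We construct $f_n$ and $\nu_n$ inductively, with $f_{n-1}=f_0$ above $\{|y|<R_n\}$. Choose a smooth function $\phi_n\le m_0$ that equals $m_0$ near $\{|y|\le R_{n+1}\}$ and equals $-1-\max m$ near $\{|y|=R_n\}$. Then choose $K_n$ so large that
$$-\Delta\phi_n\le K_n\chi_n|I_y|\qquad\text{on }\{|y|<R_n\}.$$

For even $n$, apply Lemma 5.1 on this set to $f_{n-1}$ and $g=K_n\chi_n$, for which $k=K_n\chi_n|I_y|$. We claim that $\mu_*\ge\phi_n$.

If not, then for small $\kappa>0$ the function $\mu_*-\phi_n-\kappa(|y|^2-1)$ has a negative interior minimum. At that point $\mu_*<m_0\le m$. The lemma gives $-\Delta\phi_n-2(d-1)\kappa\ge k$, contradicting the choice of $K_n$.

For odd $n$, use $g=-K_n\chi_n$ and the symmetric argument. In both cases, for all small $\nu$,
$$(-1)^nM_\nu\ge m_0/2\qquad\text{on }\{|y|\le1/2\}. \tag{5.5}$$
Choose such a value $\nu_n<\nu_{n-1}/2$ with $\nu_nK_n\|\chi_n\|_{C^n}\le2^{-n}\nu_{n-1}$, and put
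$$f_n=f_{n-1}+(-1)^n\nu_nK_n\chi_n.$$

The $f_n$ converge in $C^\infty(\overline\Omega)$ to some $f$, and $\|f-f_n\|_\infty\le2^{-n}\nu_n$. By Lemma 2.1(c), the solutions with forces $f$ and $f_n$ at viscosity $\nu_n$ differ by at most $C2^{-n}$ in $L^1$.

By (5.5), the integrals of $u_{\nu_n,0}$ over $\Omega\cap\{|y|<1/2\}$ eventually alternate in sign and stay away from zero. The solutions are uniformly bounded, so they cannot converge in distributions. ∎

## 6. Optimality of the exponents

In the coordinates $(s,y)$, take $\Omega=(-1,1)^d$ and $f=2y_1-s$. For $|c|\le1$, put $q=2y_1+c$. The function $F_c=qs-s^2/2$ has the unique minimizer $-\operatorname{sign}q$ whenever $q\ne0$. Hence every such $c$ is regular, and
$$2G_c=1-s^2+2qs+2|q|,\qquad u_{0,c}=\operatorname{sign}(q)\sqrt{2G_c}. \tag{6.1}$$

**Theorem 6.1.** *There is $c_0>0$ such that the following hold for every $c\in[-1,1]$.*

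*(a) For each small $h>0$ and all sufficiently small $\nu$, there is an admissible $v$ with*
$$\varepsilon_\Gamma=0,\qquad\varepsilon_\Omega\le Ch^{3/2},\qquad\|v-u_{\nu,c}\|_1\ge c_0h.$$

*(b) For all small $\nu$, uniformly in $c$, we have $\|u_{\nu,c}-u_{0,c}\|_1\ge c_0\nu^{1/3}$.*

*Proof.* (a) Put $R=-2q\min\{1,(2-|q|/h)_+\}$. This function is Lipschitz, and $\|R\|_2\le Ch^{3/2}$. Let $v$ solve $N_\nu(v)=f+c+R$ with zero boundary values.

The function $q+R$ vanishes only on three hyperplanes. By Theorem 4.3, $v$ converges as $\nu\to0$ to (6.1) with $q$ replaced by $q+R$. On the slab $\{|q|<h\}$ we have $q+R=-q$, so the two inviscid limits differ there by at least $2\sqrt{1-s^2}$. This proves (a).

(b) Write $u=u_{\nu,c}$ and $h=\kappa\nu^{1/3}$, where $\kappa\in(0,1)$ is fixed below. Use the test function
$$\Phi=\psi(s)\,\chi(q/h)\,\zeta(y_2),$$
omitting $\zeta$ if $d=2$. All three factors belong to $C_c^\infty(-1,1)$. We require $\chi'(0)=-1$, $\int\zeta=1$, $\psi=1$ on $\{|s|\le1-h\}$, and $|\psi^{(j)}|\le Ch^{-j}$ for $j\le2$.

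Since $f+c=\partial_sG_c$, the equation gives
$$\nu\int_\Omega u\,\Delta\Phi=\int_\Omega(G_c-u^2/2)\,\partial_s\Phi.$$
On the support of $\partial_s\Phi$ we have $G_c\le3h$, and (4.1) gives $u^2\le C\nu^{1/3}$. Also $\|\partial_s\Phi\|_1\le Ch$. Therefore
$$\Big|\int_\Omega u\,\Delta\Phi\Big|\le C\nu^{-2/3}h=C\kappa^2/h.$$

For the inviscid solution, the derivatives in $s$ and $y_2$ contribute $O(1)$ to $\int u_{0,c}\Delta\Phi$. Since $\int\operatorname{sign}(z)\chi''(z)\,dz=2$, formula (6.1) gives
$$\int_\Omega u_{0,c}\,\Delta\Phi=\frac{2\pi+o(1)}{h}.$$

Fix $\kappa$ small. For all small $\nu$, we then have $\big|\int_\Omega(u-u_{0,c})\Delta\Phi\big|\ge1/h$. As $|\Delta\Phi|\le Ch^{-2}$, it follows that $\|u-u_{0,c}\|_1\ge h/C$. ∎

**Remark 6.2.** Part (a) holds for every $c$. Thus an estimate with a fixed constant and an exponent above $2/3$ fails, for small $\nu$, outside a set of shifts whose measure tends to zero. By density in $H^2(\Omega)$, the failure also occurs among $\tanh$ networks. Part (b) shows that the rates in Theorem 4.3 are optimal up to logarithms. In particular, the rate $\nu^{1/2}$ familiar from time-dependent scalar conservation laws does not hold for (1.1).
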